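\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Characterizing singularities with the graph Laplacian]{Characterizing singularities in data with the graph Laplacian: Two-sided bounds}
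\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The action of the graph Laplacian on linear functions is known near several model singularities, such as intersections, boundaries and corners. We determine its size without a model. For an arbitrary measure whose pointwise dimension does not drop near a given point, the normalized Laplacian is comparable to the local transport distance from a flat measure. The constants depend only on the intrinsic dimension. We also prove that its rate of decay characterizes $C^{1,\gamma}$ manifolds with H\"older density, and manifolds of bounded mean curvature with Lipschitz density. This gives a test that allows curvature under the null hypothesis and is consistent against singularities of unknown type.
\end{abstract}

\keywords{Graph Laplacian, singularities, regularity of measures}
\maketitle

\section{Introduction}

Data in $\R^N$ are often modeled as a sample from a measure $\mu$ whose support $\Omega$ has low dimension. The set $\Omega$ need not be a manifold. It may have boundaries, crossings, cusps or fractal parts, and one would like to find them from the sample. Andersson and Avelin~\cite{AA} proposed to do this by applying the graph Laplacian with bandwidth $t$ to the linear functions $f_v(x)=v\cdot x$.

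Their main results concern the uniform measure on a union of smooth $d$-dimensional manifolds. They show that one sheet contributes to the expected Laplacian $L_tf_v(x)$ a leading term
\[
 A\,t^{\frac{d+1}{2}}\,v_n\,h\,\e^{-h^2}.
\]
Here $h\sqrt t$ is the distance from $x$ to a tangent plane of the sheet, and $v_n$ is a normal component of $v$. A flat boundary adds a second term of the same order. At a non-singular point $L_tf_v$ is $O(t^{(d+2)/2})$, up to a truncation error.

\subsection{Motivation}
A formula of this kind starts from known geometry and computes the Laplacian. In applications the Laplacian is known and the geometry is not. One then needs to know whether every singularity produces a term of order $t^{(d+1)/2}$, how large that term is, and what can be concluded when it is absent. These questions do not reduce to an expansion, because contributions from different parts of $\Omega$ can cancel at the points where data are observed. For the counting measure on a lattice, they cancel at every point of the support and every bandwidth.

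\subsection{Overview of results}
Let $D_t$ be the degree function and define the \emph{signal}
\begin{equation}\label{eq:signal}
 S_t(x)=\sup_{|v|=1}\frac{|L_tf_v(x)|}{\sqrt t\,D_t(x)} .
\end{equation}
In the setting of~\cite{AA} this is comparable on $\Omega$ to $t^{-(d+1)/2}\sup_v|L_tf_v(x)|$. We evaluate it only on $\Omega$. We assume no manifold structure, density bounds or doubling condition. Our one hypothesis says, roughly, that the pointwise dimension of $\mu$ near $x_0$ is not smaller than at $x_0$.
\begin{itemize}
\item Theorem~\ref{thm:main} shows that the signal near $x_0$, truncated at $1$, is bounded above and below by the distance of $\mu$ from a flat measure. It is at least $c_d>0$ wherever $\Omega$ fails to be a topological manifold. The constants depend on neither $\mu$ nor $N$.
\item Theorem~\ref{thm:reg} shows, for $0<\gamma<1$, that $S_t=O(t^{\gamma/2})$ near $x_0$ if and only if $\Omega$ is a $C^{1,\gamma}$ manifold there and $\mu$ has a positive $C^{0,\gamma}$ density. The rate $O(\sqrt t)$, which is the non-singular rate of~\cite{AA}, characterizes bounded mean curvature together with a Lipschitz density.
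\item Theorem~\ref{thm:mixed} shows that on semialgebraic sets, and on unions of manifolds of different dimensions, this characterization only needs the pointwise dimension at $x_0$ to be finite. Proposition~\ref{prop:example} shows that this fails for general sets when $\gamma<1$.
\item Theorem~\ref{thm:test} turns these results into a hypothesis test.
\end{itemize}
The main proofs are in the appendices.

\section{Earlier work}

The asymptotics of the graph Laplacian at boundaries, intersections and edges were found by Belkin, Que, Wang and Zhou~\cite{BQWZ}, and explicit bounds were given in~\cite{AA}. Pal and Tewodrose~\cite{PT} treat manifolds with kinks, and Pal~\cite{Pal} treats isolated singularities. Brosse and Dalalyan~\cite{BD} expand the Gaussian-smoothed density and its logarithmic gradient on manifolds with corners. Zhao and Ni~\cite{ZN} recover tangent geometry from values of this gradient in the ambient space. All of these works assume a local model for the singularity. So do the guarantees for the tests in~\cite{AA,AC,LON}.

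The closest converse results come from geometric measure theory. Measures for which every ball centered on the support has its center of mass at its center are called symmetric. They were studied by Mattila~\cite{Mat} and by Mattila and Preiss~\cite{MP}. Jaye, Nazarov and Tolsa~\cite{JNT} and Villa~\cite{Vil} relate square functions of the center of mass to rectifiability. Those conclusions hold in an integrated or almost-everywhere sense, and so they allow corners and crossings. Ours hold at individual points.

We use two ideas from the theory of symmetric measures, see~\cite{MP} and~\cite[Section 4]{JNT}. A Taylor expansion at a large scale confines the support to a subspace, and a symmetric measure in that subspace is either uniform or supported on an analytic set. We add an induction on the dimension, which replaces density bounds, and estimates that are linear in the signal and independent of $N$. The decay argument in Appendix~\ref{app:main} follows the familiar scheme of improvement of flatness, as in~\cite{All}.

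David, Kenig and Toro~\cite{DKT} and Preiss, Tolsa and Toro~\cite{PTT} deduce smoothness from the masses of balls. That information cannot detect all singularities, since there is a non-flat three-dimensional cone with constant density ratios~\cite{KP}. Corollary~\ref{cor:cone} shows that the graph Laplacian has no such exception.

\section{Basic mathematical objects and theory}

\subsection{Conditions on the measure}
Balls $B_r(x)$ are closed, and $B_r=B_r(0)$. Throughout, $\mu$ is a non-zero Borel measure on $\R^N$ with $\mu(B_R)\le C(1+R)^M$ for some $C$ and $M$. Any probability measure qualifies. We write $\Omega=\supp\mu$ and
\[
 \dim_\mu(x)=\liminf_{r\to0}\frac{\log\mu(B_r(x))}{\log r},\qquad x\in\Omega .
\]

\begin{definition}
Let $0\le d\le N$ be an integer. A point $x_0\in\Omega$ is a \emph{$d$-point} if $\dim_\mu(x_0)\le d+\frac12$ and $\dim_\mu(x)\ge d-\frac12$ for all $x\in\Omega$ in a neighborhood of $x_0$.
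\end{definition}

If $\dim_\mu$ is constant on $\Omega$, then every point is a $d$-point, with $d$ a nearest integer. This includes the measures of~\cite{AA} and Ahlfors regular measures of any real dimension.

A statement holds \emph{near $(x_0,0)$} if it holds for all $(x,r)$ with $x\in\Omega\cap B_{r_0}(x_0)$ and $0<r\le r_0$, for some $r_0>0$. For a function $g(x,r)$ we put
\[
 g^*(x_0)=\lim_{r_0\to0}\ \sup\{g(x,r):x\in\Omega\cap B_{r_0}(x_0),\ 0<r\le r_0\}.
\]

\subsection{Regular points}
\begin{definition}
For $0<\gamma<1$, a point $x_0\in\Omega$ is \emph{$\gamma$-regular} if, in a neighborhood of $x_0$, the set $\Omega$ is an embedded $C^{1,\gamma}$ manifold without boundary, of some dimension $d$, and $\mu=p\,\HH^d|_\Omega$ with $p>0$ of class $C^{0,\gamma}$. It is \emph{$1$-regular} if this holds for all $\gamma<1$, the density $p$ is Lipschitz, and the mean curvature is bounded in the sense that
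\begin{equation}\label{eq:H}
 \Big|\int_\Omega\dv_\Omega X\dd\HH^d\Big|\le C\int_\Omega|X|\dd\HH^d
\end{equation}
for all $C^1$ vector fields $X$ supported near $x_0$.
\end{definition}

\subsection{Measures of flatness}
Fix $d$, and let $V$ range over the $d$-dimensional subspaces of $\R^N$. The flatness of the support at $x\in\Omega$ is measured by the Reifenberg number
\[
 \vartheta(x,r)=\frac1r\min_V\max\Big\{\sup_{y\in\Omega\cap B_r(x)}\dist(y,x+V),\ \sup_{w\in(x+V)\cap B_r(x)}\dist(w,\Omega)\Big\}\le1 .
\]
Let $\mu_{x,r}$ be the image of $\mu$ under $y\mapsto(y-x)/r$, and let $\lambda_V$ be Lebesgue measure on $V$. Normalize both so that $(1-|y|)_+$ has integral one. The flatness of the measure is
\[
 a(x,r)=\min_V\sup_\phi\Big|\int\phi\dd\mu_{x,r}-\int\phi\dd\lambda_V\Big|\le2,
\]
where $\phi$ is $1$-Lipschitz and vanishes outside $B_1$. This transport distance goes back to Preiss~\cite{Pre}, and is a centered version of Tolsa's $\alpha$-number~\cite{Tol}.

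\subsection{Graph Laplacian}
Let $K_t(x,y)=\e^{-|x-y|^2/t}$ and
\[
 L_tf(x)=\int K_t(x,y)(f(x)-f(y))\dd\mu(y),\qquad D_t(x)=\int K_t(x,y)\dd\mu(y).
\]
For a probability measure, these are the expected graph Laplacian and the expected degree of an i.i.d.\ sample. We use the length scale $r=\sqrt t$, and write $u(x,r)=D_{r^2}(x)$ and $S(x,r)=S_{r^2}(x)$. Let $\E_{x,r}$ denote expectation when $Y$ has law $K_{r^2}(x,y)\dd\mu(y)/u(x,r)$. We set
\[
 m_r(x)=x-\E_{x,r}Y=-\frac{r^2}2\nabla\log u(x,r),\qquad
 Q(x,r)=r\partial_r\log u(x,r)=\frac2{r^2}\E_{x,r}|Y-x|^2 .
\]
Then $S(x,r)=|m_r(x)|/r$. For Lebesgue measure on a $d$-plane, $S=0$ and $Q=d$ on the plane.

\section{Main results}

\subsection{The size of the signal}

\begin{theorem}\label{thm:main}
For every $d$ there is $c_d>0$ such that, for every $N$, every $\mu$ and every $d$-point $x_0$,
\[
 c_d\max\{a^*(x_0),\vartheta^*(x_0)\}\ \le\ \min\{S^*(x_0),1\}\ \le\ c_d^{-1}a^*(x_0).
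\]
If $S^*(x_0)<c_d$, then a neighborhood of $x_0$ in $\Omega$ is homeomorphic to an open subset of $\R^d$.
\end{theorem}

In the normalization of~\cite{AA}, the lower bound reads as follows.

\begin{corollary}
Let $\Omega$ be a finite union of compact $d$-dimensional $C^1$ submanifolds, possibly with boundary. Let $\mu=p\,\HH^d|_\Omega$, with $p$ bounded, measurable and at least $p_0>0$. Then for every $x_0\in\Omega$,
\[
 \limsup_{\Omega\ni x\to x_0,\ t\to0}\ \sup_{|v|=1}\ t^{-\frac{d+1}2}|L_tf_v(x)|\ \ge\ \tfrac12c_d\,\pi^{d/2}p_0\,\vartheta^*(x_0).
\]
If $\Omega$ is not a topological manifold without boundary near $x_0$, then $\vartheta^*(x_0)$ can be replaced by $1$.
\end{corollary}

\begin{proof}
Every point is a $d$-point, and $D_t\ge(\frac12-o(1))p_0(\pi t)^{d/2}$ uniformly on $\Omega$.
\end{proof}

Thus the bound at an intersection does not depend on the number of sheets or on their angles. It holds even when the sheets are tangent.

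At a point with a tangent cone, the signal is present at every small bandwidth. The leading terms in~\cite{AA} correspond to the function $L_1^\nu f_v$ below, for a plane or a half-plane.

\begin{corollary}\label{cor:cone}
Suppose that $\mu(B_r(x))\le Cr^d$ near $(x_0,0)$, and that $r^{-d}\mu(x_0+r\,\cdot)\to\nu\neq0$ vaguely as $r\to0$. Then, locally uniformly in $z$,
\[
 L_tf_v(x_0+\sqrt t\,z)=t^{\frac{d+1}2}\big(L_1^\nu f_v(z)+o(1)\big).
\]
Unless $\nu$ is a multiple of some $\lambda_V$, there is $R$ such that, for every small $t$,
\[
 \max\{S_t(x):x\in\Omega\cap B_{R\sqrt t}(x_0)\}\ge\tfrac12c_d\,a^\nu(0,1)>0 .
\]
\end{corollary}

\begin{proof}
The expansion, and the analogous one for $D_t$, follow from vague convergence and the bound $\mu(B_\rho(x_0))\le C\rho^d(1+\rho)^M$. The measure $\nu$ is homogeneous of degree $d$ and satisfies $\nu(B_r(z))\le Cr^d$, so $0$ is a $d$-point of $\nu$. By homogeneity $S^\nu(z,r)=S^\nu(z/r,1)$ and $a^\nu(0,r)=a^\nu(0,1)>0$. Theorem~\ref{thm:main} gives $z\in\supp\nu$ with $S^\nu(z,1)>\frac12c_da^\nu(0,1)$. Approximate $z$ by points of $(\Omega-x_0)/\sqrt t$.
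\end{proof}

\subsection{Characterization of regular points}

\begin{theorem}\label{thm:reg}
Let $0<\gamma\le1$. A point $x_0\in\Omega$ is $\gamma$-regular if and only if it is a $d$-point for some $d$ and, for some $C$,
\begin{equation}\label{eq:rate}
 S(x,r)\le Cr^\gamma\quad\text{near }(x_0,0).
\end{equation}
\end{theorem}

With no hypothesis on the dimension we get the following.

\begin{corollary}
If \eqref{eq:rate} holds at every $x_0\in\Omega$, then the $\gamma$-regular points form a dense open subset of $\Omega$.
\end{corollary}

\begin{proof}
Every open set $U$ that meets $\Omega$ contains a point with $\dim_\mu\le N+\frac12$. Let $d\ge0$ be the least integer such that $U$ contains a point with $\dim_\mu\le d+\frac12$. That point is a $d$-point, so it is $\gamma$-regular. Points of $\Omega$ close to a $\gamma$-regular point are again $d$-points, which gives openness.
\end{proof}

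\subsection{Sets of mixed dimension}

\begin{theorem}\label{thm:mixed}
Suppose that near $x_0$ the set $\Omega$ coincides with a semialgebraic set, or with a finite union of compact $C^1$ submanifolds with corners, of arbitrary dimensions. Suppose also that $\dim_\mu(x_0)<\infty$. If $S^*(x_0)=0$, then $x_0$ is a $d$-point for some $d$.

Consequently $x_0$ is $\gamma$-regular if and only if \eqref{eq:rate} holds, and $S^*(x_0)>0$ unless $\Omega$ is a topological manifold without boundary near $x_0$.
\end{theorem}

The parameters of a ReLU network that fit a finite dataset form a semialgebraic set. The theorem therefore covers the motivating application of~\cite{AA}, for networks of any depth.

\section{Hypothesis test for singularities}

Let $\mu$ be a probability measure and let $X_1,\dots,X_n$, $n\ge2$, be an i.i.d.\ sample. Fix a bounded open set $U$, a bandwidth $t_0$, and a tolerance $\omega(t)=C_0t^{\gamma/2}$. We test
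\begin{itemize}
\item $H_0$: $S_t(x)\le\omega(t)$ for all $x\in\Omega\cap U$ and $0<t\le t_0$.
\end{itemize}
By Theorem~\ref{thm:reg}, $H_0$ holds for suitable $C_0$ and $t_0$ if all points of $\Omega\cap\overline U$ are $\gamma$-regular. It fails for \emph{all} $C_0$ and $t_0$ if $U$ contains a point that is not $\gamma$-regular and is either a $d$-point or as in Theorem~\ref{thm:mixed}.

For $\alpha\in(0,1)$ put $\eta=\log(2n^2/\alpha)/(n-1)$ and $\mathcal T_n=\{t_0l/n:1\le l\le n\}$. Define
\[
 \widehat D_{i,t}=\frac1{n-1}\sum_{j\ne i}K_t(X_i,X_j),\qquad
 \widehat L_{i,t}=\frac1{n-1}\sum_{j\ne i}K_t(X_i,X_j)\frac{X_i-X_j}{\sqrt t},
\]
and $E_{i,t}=(2\eta\widehat D_{i,t})^{1/2}+5\eta$.

\begin{theorem}\label{thm:test}
Reject $H_0$ if $|\widehat L_{i,t}|>\omega(t)\widehat D_{i,t}+(1+\omega(t))E_{i,t}$ for some $X_i\in U$ and $t\in\mathcal T_n$.
\begin{enumerate}
\item The test has level $\alpha$.
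\item Let $t\in\mathcal T_n$ with $\omega(t)\le1$, let $0<s\le1$, and put
\[
 \mathcal A=\{x\in U:S_t(x)\ge\omega(t)+s,\ D_t(x)\ge100\eta/s^2\}.
\]
The power is at least $1-\alpha-(1-\mu(\mathcal A))^n$.
\item If $H_0$ is false, the power is at least $1-\e^{-cn}$ for some $c>0$ and all large $n$.
\end{enumerate}
\end{theorem}

\begin{remark}
The test uses neither the dimension nor the density. When $D_t\asymp t^{d/2}$, the degree condition in (2) reads $n/\log n\gtrsim s^{-2}t^{-d/2}$. For the same signal to exceed the threshold of~\cite{AA}, which has order $(t\log n/n)^{1/2}$, one needs $n/\log n\gtrsim s^{-2}t^{-d}$.
\end{remark}

\section{Examples}

\begin{example}
Let two $d$-planes of equal density cross. At a point of one plane at distance $h\sqrt t$ from the other, $S_t=h\e^{-h^2}/(1+\e^{-h^2})$. Hence $S^*\ge1/(1+\e)$ on the intersection, whatever the angle.

If instead a single plane is bent along an edge by a small angle $\theta$, then $a^*\le C_d\theta$ and $\vartheta^*\ge c\,\theta$ on the edge. Theorem~\ref{thm:main} gives $S^*\asymp\theta$. The linear dependence on $\vartheta^*$ is therefore sharp.
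\end{example}

The next example is a lattice whose spacing shrinks slowly to zero.

\begin{proposition}\label{prop:example}
For every $0<\gamma<1$ there is a finite measure on $\R$ that satisfies \eqref{eq:rate} at $0$, has $\dim_\mu(0)=1$, and whose support consists of $0$ and a sequence converging to $0$.
\end{proposition}

\section{Final remarks}

The constant $c_d$ comes from a compactness argument, so unlike the constants of~\cite{AA} it is not explicit. We have not treated ambient noise. We also do not know whether the hypothesis on the dimension can be removed from Theorem~\ref{thm:reg} when $\gamma=1$.

\appendix

\section{Preliminaries}

The quantities $S$, $Q$, $a$, $\vartheta$ and $\dim_\mu$ are invariant under similarities and under multiplication of $\mu$ by a constant. To \emph{normalize} at $(x,r)$ means to arrange that $x=0$, $r=1$ and $u(0,1)=1$. Derivatives are measured in the operator norm.

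\begin{lemma}\label{lem:tail}
Suppose that $u(x,2r)\le2^{k+1}u(x,r)$ and $|z-x|\le r$. Then $\E_{z,r}\e^{|Y-x|^2/(4r^2)}\le C_k$. If $g$ is an affine map into a Euclidean space and $G(z)=\E_{z,r}g(Y)$, then
\[
 \|\nabla^iG(z)\|\le C_kr^{-i}\big(\E_{z,r}|g(Y)|^2\big)^{1/2},\qquad i=1,2 .
\]
\end{lemma}

\begin{proof}
Normalize at $(x,r)$. We have $\E_{0,1}|Y|\le u(0,2)\le2^{k+1}$. By Jensen's inequality,
\[
 u(z,1)=\e^{-|z|^2}\E_{0,1}\e^{2z\cdot Y}\ge\exp(-1-2^{k+2}).
\]
Since $K_1(z,y)\le\e^{1-|y|^2/2}$, we get $\E_{z,1}\e^{|Y|^2/4}\le\e\,u(0,2)/u(z,1)\le C_k$. With bars denoting centered variables,
\[
 \nabla G(z)[e]=2\E_{z,1}[\bar g\,(\bar Y\cdot e)],\qquad
 \nabla^2G(z)[e,e']=4\E_{z,1}[\bar g\,(\bar Y\cdot e)(\bar Y\cdot e')].
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

The next lemma is a quantitative Gaussian form of an argument in~\cite{MP}, see also~\cite[Lemmas 4.2 and 4.3]{JNT}.

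\begin{lemma}\label{lem:plane}
Let $0\le k\le N$ be an integer. Suppose that $\rho^{-k-7/8}u(0,\rho)$ attains its maximum over $[r,2r]$ at $\rho=r$. Then there is a $k$-dimensional subspace $V$ with
\[
 \dist(y,V)\le C_k\big(|m_r(y)|+|m_r(0)|+|y|^2/r\big),\qquad|y|\le r .
\]
\end{lemma}

\begin{proof}
The hypothesis gives $u(0,2r)\le2^{k+1}u(0,r)$ and $Q(0,r)\le k+\frac78$. We have $\nabla m_r(0)=I-\Sigma$, where $\Sigma$ is $2r^{-2}$ times the covariance of $Y$ under $\E_{0,r}$. Its trace is at most $k+\frac78$. Let $V$ be spanned by eigenvectors for the $k$ largest eigenvalues. The other eigenvalues are at most $(k+\frac78)/(k+1)$, so $\dist(y,V)\le8(k+1)|(I-\Sigma)y|$. Finally, Taylor's formula and Lemma~\ref{lem:tail} give $|m_r(y)-m_r(0)-(I-\Sigma)y|\le C_k|y|^2/r$.
\end{proof}

\begin{lemma}\label{lem:dim}
Let $x\in\Omega$.
\begin{enumerate}
\item If $\dim_\mu(x)<s$, there are arbitrarily small $r$ such that $u(x,\rho)\le(\rho/r)^su(x,r)$ for $r\le\rho\le1$.
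\item If $|Q(x,\rho)-k|\le\frac14$ for all small $\rho$, then $|\dim_\mu(x)-k|\le\frac14$.
\end{enumerate}
\end{lemma}

\begin{proof}
We always have $\mu(B_\rho(x))\le\e\,u(x,\rho)$. In (1), the function $\rho^{-s}u(x,\rho)$ is therefore unbounded as $\rho\to0$. Take for $r$ a maximum point on $[r_1,1]$, with $r_1$ small.

In (2), integration gives $c\rho^{k+1/4}\le u(x,\rho)\le C\rho^{k-1/4}$. Markov's inequality for $|Y-x|^2$ gives $\mu(B_{\rho\sqrt{k+1}}(x))\ge\frac12u(x,\rho)$.
\end{proof}

For subspaces of equal dimension, $\angle(V,W)=\sup\{\dist(e,V):e\in W,\ |e|=1\}$ equals the norm of the difference of the orthogonal projections. In particular it is a metric. Let $W(y,\rho)$ be a subspace that attains $\vartheta(y,\rho)$.

\begin{lemma}\label{lem:tilt}
If $y\in\Omega$ and $\Omega\cap B_{2\rho}(y)$ lies within distance $h$ of a translate of $V$, then $\angle(V,W(y,\rho))\le\vartheta(y,\rho)+2h/\rho$.
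\end{lemma}

\begin{proof}
For a unit vector $e\in W(y,\rho)$, the point $y+\rho e$ is within $\rho\,\vartheta(y,\rho)$ of some $z\in\Omega\cap B_{2\rho}(y)$, and $\dist(z-y,V)\le2h$.
\end{proof}

\section{A small signal forces flatness}

For $x\in\Omega$, call $(x,r)$ \emph{$(k,\Lambda)$-admissible} if
\begin{align*}
 u(x,\rho)&\le2(\rho/r)^{k+3/4}u(x,r)&&\text{for }r\le\rho\le\Lambda r,\\
 S(y,\rho)&\le1/\Lambda&&\text{for }y\in\Omega\cap B_{\Lambda r}(x),\ 0<\rho\le\Lambda r .
\end{align*}
The ambient dimension may vary in the next lemma. We identify $\R^k$ with $\R^k\times\{0\}$.

\begin{lemma}\label{lem:limit}
Let $\mu_j$ be measures on $\R^{N_j}$, $N_j\ge k$, with $u_j(0,1)=1$. Suppose that $(0,1)$ is $(k,\Lambda_j)$-admissible for $\mu_j$, and that $\Lambda_j\to\infty$. After rotating and passing to a subsequence, there is a non-zero measure $\nu$ of polynomial growth on $\R^k$ with the following properties.
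\begin{enumerate}
\item For each $R$, $\sup_{y\in\Omega_j\cap B_R}\dist(y,\R^k)\to0$. For each $z\in\supp\nu$, $\dist(z,\Omega_j)\to0$.
\item If $z\in\R^k$, $|z_j-z|\to0$ and $\rho_j\to\rho>0$, then $u_j(z_j,\rho_j)\to u^\nu(z,\rho)$ and $Q_j(z_j,\rho_j)\to Q^\nu(z,\rho)$.
\item If $z\in\R^k$ and $\dist(z,\Omega_j)\to0$, then $m^\nu_\rho(z)=0$ for all $\rho>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\ell_j=\Lambda_j^{1/(16(k+1))}$, and let $r_j$ maximize $\rho^{-k-7/8}u_j(0,\rho)$ on $[\ell_j,\Lambda_j]$. Since $u_j(0,\ell_j)\ge1$,
\[
 2r_j^{-1/8}\ge r_j^{-k-7/8}u_j(0,r_j)\ge\ell_j^{-k-1}.
\]
Hence $r_j\le2^8\Lambda_j^{1/2}$, and Lemma~\ref{lem:plane} applies at $r_j$ for large $j$. After a rotation it gives
\[
 \dist(y,\R^k)\le C_k\big(2r_j/\Lambda_j+\ell_j^{-1/2}\big)\to0\qquad\text{for }y\in\Omega_j,\ |y|\le R_j:=\ell_j^{1/4}.
\]
Let $\nu_j$ be the orthogonal projection of $\mu_j|_{B_{R_j}}$ to $\R^k$. We have $\mu_j(B_R)\le2\e R^{k+1}$ for $1\le R\le\Lambda_j$. Thus a subsequence of $\nu_j$ converges vaguely to a measure $\nu$ of polynomial growth, and (1) holds.

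For $|z|\le R$, $\rho\le R$ and $T\ge R\ge1$,
\[
 \int_{|y|>T}(1+|y|^2)K_{\rho^2}(z,y)\dd\mu_j(y)\le u_j(0,2R)\sup_{s>T}(1+s^2)\,\e^{(s^2/4-(s-R)^2)/R^2}.
\]
This tends to $0$ as $T\to\infty$, uniformly for large $j$. So the Gaussian moments of order at most two converge. This gives (2), (3) and $u^\nu(0,1)=1$.
\end{proof}

We will use the following fact. If $\nu$ has polynomial growth on $\R^k$, then $u^\nu(\cdot,1)$ is real analytic. If this function is constant, then $\nu$ is a multiple of Lebesgue measure, because the Fourier transform of the Gaussian has no zeros.

\begin{proposition}\label{prop:flat}
For every integer $k\ge0$ and every $A\ge2$ there is $\Lambda=\Lambda(k,A)\ge A$ with the following property. Let $N\ge k$, let $(x,r)$ be $(k,\Lambda)$-admissible, and suppose that
\begin{equation}\label{eq:nodrop}
 \dim_\mu>k-\tfrac34\quad\text{on }\Omega\cap B_{\Lambda r}(x).
\end{equation}
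Then for all $0<r'\le r$, with $\vartheta$ defined by $k$-planes,
\begin{equation}\label{eq:flat}
 \vartheta(x,r')\le1/A,\qquad|Q(y,\rho)-k|\le\tfrac14\quad\text{for }y\in\Omega\cap B_{r'}(x),\ \tfrac12r'\le\rho\le Ar'.
\end{equation}
\end{proposition}

\begin{proof}
We start with two observations. First, it suffices to treat $r'=r$. Indeed, \eqref{eq:flat} at $r$ gives $Q(x,\cdot)\le k+\frac14$ on $[r/2,r]$. So $(x,r')$ is $(k,\Lambda)$-admissible for all $r'\in[r/2,r]$, and we can iterate.

Second, the proposition for a given $k$ implies:
\begin{itemize}
\item[$(*)_k$] If $N\ge k$, $\Lambda=\Lambda(k,2)$ and $(x,r)$ is $(k,\Lambda)$-admissible, then $\Omega\cap B_{\Lambda r}(x)$ contains a point with $\dim_\mu\le k+\frac14$.
\end{itemize}
This is clear if \eqref{eq:nodrop} fails. Otherwise $x$ is such a point, by Lemma~\ref{lem:dim}(2).

We now use induction on $k$. Suppose that no $\Lambda$ works for $k$ and $A$. Take normalized counterexamples $\mu_j$ with $\Lambda_j\to\infty$, and let $\nu$ be given by Lemma~\ref{lem:limit}.

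If $u^\nu(\cdot,1)$ is constant, which is always the case for $k=0$, then $\nu$ is a multiple of Lebesgue measure and $Q^\nu=k$ on $\R^k$. By Lemma~\ref{lem:limit}(1) and (2), $\mu_j$ satisfies \eqref{eq:flat} at $r'=1$ for large $j$. This is a contradiction.

Otherwise, by Lemma~\ref{lem:limit}(1) and (3), $\supp\nu$ lies in the zero set of a non-zero analytic function, namely a partial derivative of $u^\nu(\cdot,1)$. Such a set has Hausdorff dimension at most $k-1$. By the mass distribution principle, some $z\in\supp\nu$ has $\dim_\nu(z)<k-\frac14$. Let $\Lambda'=\Lambda(k-1,2)$. Lemma~\ref{lem:dim}(1) gives $\sigma\le1/\Lambda'$ with
\[
 u^\nu(z,\rho)\le(\rho/\sigma)^{(k-1)+3/4}u^\nu(z,\sigma),\qquad\sigma\le\rho\le1 .
\]
Choose $z_j\in\Omega_j$ with $|z_j-z|\to0$. By Lemma~\ref{lem:limit}(2), $(z_j,\sigma)$ is $(k-1,\Lambda')$-admissible for $\mu_j$ when $j$ is large. By $(*)_{k-1}$, the set $\Omega_j\cap B_1(z_j)$ contains a point with $\dim_{\mu_j}\le k-\frac34$. This contradicts \eqref{eq:nodrop}.
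\end{proof}

\begin{corollary}\label{cor:flat}
For every $d$ and $\delta>0$ there is $\eps(d,\delta)>0$ such that, if $x_0$ is a $d$-point with $S^*(x_0)<\eps(d,\delta)$, then $|Q-d|\le\frac14$ and $\vartheta\le\delta$ near $(x_0,0)$.
\end{corollary}

\begin{proof}
Let $\Lambda_1=\Lambda(d,\max\{2,1/\delta\})$, $\Lambda_2=\Lambda(d,\Lambda_1)$ and $\eps=1/\Lambda_2$. By Lemma~\ref{lem:dim}(1), there are arbitrarily small $r_0$ such that $(x_0,r_0)$ is $(d,\Lambda_2)$-admissible. Choose one so small that $\dim_\mu\ge d-\frac12$ and $S(\cdot,\rho)\le\eps$ on $\Omega\cap B_{2\Lambda_2r_0}(x_0)$ for $\rho\le\Lambda_2r_0$.

Proposition~\ref{prop:flat} gives $Q(y,\cdot)\le d+\frac14$ on $[r_0,\Lambda_1r_0]$ for all $y\in\Omega\cap B_{r_0}(x_0)$. Each such $(y,r_0)$ is thus $(d,\Lambda_1)$-admissible. Apply the proposition again at $(y,r_0)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

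In this appendix $C$ depends only on $d$. We use a one-sided flatness number that also controls distant points:
\[
 b(x,r)=\min_V\sup_{y\in\Omega}\frac{\dist(y-x,V)}{r+|y-x|^2/r}\le\frac12 .
\]
Treating the cases $|y-x|\le r/\sqrt\delta$ and $|y-x|>r/\sqrt\delta$ separately, we see that
\begin{equation}\label{eq:bsmall}
 \vartheta(x,r/\sqrt\delta)\le\delta\quad\text{implies}\quad b(x,r)\le\sqrt\delta .
\end{equation}

\begin{lemma}\label{lem:decay}
There are $\delta_d>0$ and $C_d\ge1$ with the following property. Suppose that $x\in\Omega$, $u(x,2r)\le2^{d+1}u(x,r)$, $b(x,r)\le\delta_d$, and $S(\cdot,r)\le\eps$ on $\Omega\cap B_r(x)$. Then
\[
 b(x,\tau r)\le C_d\big(\eps/\tau+\tau\,b(x,r)\big),\qquad0<\tau<1 .
\]
\end{lemma}

\begin{proof}
Normalize at $(x,r)$. Let $V$ attain $b=b(0,1)$, and let $P$ be the projection onto $V^\perp$. Put $G(z)=\E_{z,1}PY$ and $T=\nabla G(0)$. Since $|Py|\le b(1+|y|^2)$ on $\Omega$, Lemma~\ref{lem:tail} gives $\|T\|\le Cb$, and $\|\nabla^2G\|\le Cb$ on $B_1$. For $z\in\Omega\cap B_1$ we have $|Pz-G(z)|=|Pm_1(z)|\le\eps$. Using this at $z$ and at $0$,
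\[
 |(P-T)z|\le2\eps+Cb|z|^2 .
\]
The same bound holds for $z\in\Omega\setminus B_1$, since there $|Pz|+|Tz|\le Cb|z|^2$.

If $\delta_d$ is small, $P-T$ maps $V^\perp$ onto itself with an inverse of norm at most $2$. Then $V'=\ker(P-T)$ has dimension $d$, and $\dist(z,V')\le2|(P-T)z|$. Divide by $\tau+|z|^2/\tau$.
\end{proof}

\begin{lemma}\label{lem:holes}
Suppose that $\vartheta(y,\rho)\le\frac1{10}$ for $y\in\Omega\cap B_{2r}(x)$ and $\rho\le r$. Then $\vartheta(x,r)\le170\,b(x,r)$, and this bound holds with any $V$ that attains $b(x,r)$.
\end{lemma}

\begin{proof}
Normalize at $(x,r)$. The set $\Omega\cap B_4$ is within $h=17b(0,1)$ of $V$. Given $w\in V\cap B_1$, let $y$ be a nearest point of $\Omega$, and let $\rho=|w-y|\le1$. Suppose that $\rho>10h$. Lemma~\ref{lem:tilt} gives $\angle(V,W(y,\rho))\le\frac3{10}$. So $w$ is within $h+\frac3{10}\rho$ of $(y+W(y,\rho))\cap B_\rho(y)$, and hence within $\rho/2$ of $\Omega$. This is a contradiction.
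\end{proof}

\begin{lemma}\label{lem:measure}
Let $\eps>0$ be small, depending on $d$. Suppose that $b(x,r)\le\eps$, and that $Q\le d+1$, $S\le\eps$ and $\vartheta\le\eps$ at all $(y,\rho)$ with $y\in\Omega\cap B_{2r}(x)$ and $\rho\le2r$. Then $a(x,r)\le C\eps$, and this bound holds with any $V$ that attains $b(x,r)$.
\end{lemma}

\begin{proof}
Normalize at $(x,r)$. Write $y=y'+y''$ with $y'\in V$ and $y''\in V^\perp$, so that $|y''|\le\eps(1+|y|^2)$ on $\Omega$. With $R=\eps^{-1/2}$, define
\[
 g_\rho(w)=(\pi\rho^2)^{-d/2}\int_{B_R}\e^{-|w-y'|^2/\rho^2}\dd\mu(y),\qquad w\in V .
\]
We bound $\nabla g_\rho$ and then use the heat equation $\partial_\rho g_\rho=\frac\rho2\Delta g_\rho$.

\emph{Step 1: a point above $w$.} Fix $w\in V\cap B_1$. Lemma~\ref{lem:holes} gives $z_1\in\Omega$ with $|z_1-w|\le170\eps$. By Lemma~\ref{lem:tilt},
\[
 \angle(V,W(z_1,1))\le35\eps,\qquad\angle(W(z_1,2\sigma),W(z_1,\sigma))\le5\eps\quad(\sigma\le\tfrac12).
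\]
For a dyadic $\sigma\in[340\eps,680\eps]$ we get $\angle(V,W(z_1,\sigma))\le C\eps\log(1/\eps)\le\frac12$. Thus some $e\in W(z_1,\sigma)$ with $|e|\le\sigma$ satisfies $(z_1+e)'=w$. The point $z_1+e$ is within $\eps\sigma$ of some $z_0\in\Omega\cap B_2$.

Put $z=w+z_0''$. Then $|z-z_0|\le C\eps^2$ and $|z''|\le5\eps$. Let $\eps\le\rho\le1$ and $s=s(y)=|y-z|/\rho$. Lemma~\ref{lem:tail} at $(z_0,\rho)$ gives
\begin{equation}\label{eq:atz}
 \E_{z,\rho}\e^{s^2/5}\le C,\qquad|m_\rho(z)|\le|m_\rho(z_0)|+C\eps^2\le C\eps\rho .
\end{equation}

\emph{Step 2: the gradient.} Let $q=|y''-z''|^2/\rho^2$ and $\chi=\mathbf 1_{B_R}\e^q$. Then
\[
 g_\rho(w)=(\pi\rho^2)^{-d/2}u(z,\rho)\,\E_{z,\rho}\chi,\qquad
 \nabla\log g_\rho(w)=\frac2{\rho^2}\,\frac{\E_{z,\rho}[\chi\,(Y-z)']}{\E_{z,\rho}\chi}.
\]
On $\Omega\cap B_R$ we have $|y''-z''|\le C\eps(1+|y-z|^2)$, so $q\le C\eps^2/\rho^2+C\eps s^2$. Outside $B_R$ we have $4\eps s^2\ge1$. Therefore, on all of $\Omega$,
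\[
 \chi\ge1-4\eps s^2,\qquad|\chi-1|\le C(\eps+\eps^2/\rho^2)(1+s^2)\e^{s^2/8}.
\]
Together with \eqref{eq:atz}, this gives $\E_{z,\rho}\chi\ge\frac12$ and
\begin{equation}\label{eq:grad}
 \rho\,|\nabla\log g_\rho|\le C(\eps+\eps^2/\rho^2)\quad\text{on }V\cap B_1,\qquad\eps\le\rho\le1 .
\end{equation}
For $w=0$ we may take $z=z_0=0$, which gives $g_1(0)=\pi^{-d/2}+O(\eps)$. By \eqref{eq:grad}, $g_1=\pi^{-d/2}+O(\eps)$ on $V\cap B_1$.

\emph{Step 3: test functions.} Let $\phi$ be as in the definition of $a$. Let $\xi$ have density $\pi^{-d/2}\e^{-|w|^2}$ on $V$, so that $\int_V\phi g_\rho=\int_{B_R}\E\phi(y'+\rho\xi)\dd\mu(y)$. Since $|y''|\le2$ on $\Omega\cap B_R$,
\[
 \int_{B_R}\e^{-|y'|^2/4}\dd\mu\le\e\,u(0,2)\le C .
\]
For $\rho\le1$ we have $\mathbb P(|y'+\rho\xi|\le1)\le C\e^{-|y'|^2/4}$, so $\int_{V\cap B_1}g_\rho\le C$. The heat equation and \eqref{eq:grad} now give
\[
 \Big|\int_V\phi\,(g_1-g_\eps)\Big|\le\int_\eps^1\frac\rho2\int_{V\cap B_1}|\nabla g_\rho|\dd w\dd\rho\le C\int_\eps^1\Big(\eps+\frac{\eps^2}{\rho^2}\Big)\dd\rho\le C\eps .
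\]
Next, $|\E\phi(y'+\eps\xi)-\phi(y)|\le C\eps\,\e^{-|y'|^2/4}$ on $\Omega\cap B_R$. If $|y'|\le2$, this holds because $|y''|\le9\eps$. If $|y'|>2$, it holds because $\phi(y)=0$ and $|\phi(y'+\eps\xi)|\le\eps|\xi|\mathbf 1_{\{|\xi|\ge|y'|-1\}}$.

We conclude that $\int\phi\dd\mu=\pi^{-d/2}\int_V\phi+O(\eps)$. Divide by the same identity for $\phi=(1-|y|)_+$.
\end{proof}

For the upper bound, put $F(x,r)=\int(r-|y-x|)_+\dd\mu(y)$.

\begin{lemma}\label{lem:upper}
Let $H>0$ and $0\le\gamma\le1$. If $a(x,r)\le\min\{2^{-d-2},Hr^\gamma\}$ near $(x_0,0)$, then $S(x,r)\le CHr^\gamma$ near $(x_0,0)$.
\end{lemma}

\begin{proof}
Let the hypothesis hold for $r\le r_0$. Testing with $(\frac12-|y|)_+$ gives $F(x,r/2)\ge2^{-d-2}F(x,r)$ for $r\le r_0$. The functions $(v\cdot y)(1-|y|)_+$ with $|v|=1$ are odd and $1$-Lipschitz. Testing with them gives, for every $\rho>0$,
\[
 \Big|\int(y-x)(\rho-|y-x|)_+\dd\mu(y)\Big|\le\rho\,a(x,\rho)F(x,\rho).
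\]
For $s\ge0$ we have $\e^{-s^2}=\int_0^\infty(\tau-s)_+\psi(\tau)\dd\tau$, with $\psi(\tau)=(4\tau^2-2)\e^{-\tau^2}$. Also $F(x,r)\le\e\,r\,u(x,r)$. Hence
\[
 S(x,r)\le\e\int_0^\infty a(x,\tau r)\,\frac{F(x,\tau r)}{F(x,r)}\,\tau|\psi(\tau)|\dd\tau .
\]
For $\tau\le r_0/r$ the quotient is at most $(1+2\tau)^{d+2}$, so this range contributes at most $CHr^\gamma$. For $\tau>r_0/r$ the quotient is $O(\tau^{M+1}r^{-d-2})$, uniformly for $x$ near $x_0$. That range contributes $o(r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We omit the argument $x_0$. The upper bound is trivial if $a^*\ge2^{-d-2}$. Otherwise it follows from Lemma~\ref{lem:upper} with $\gamma=0$.

Since $a\le2$ and $\vartheta\le1$, for the other statements we may assume that $S^*$ is smaller than a constant depending on $d$. Corollary~\ref{cor:flat} then applies with a small $\delta=\delta(d)$. If $d=0$, it shows that $x_0$ is isolated in $\Omega$, and there is nothing more to prove.

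Let $d\ge1$. By \eqref{eq:bsmall}, Lemma~\ref{lem:decay} applies near $(x_0,0)$, so $b^*\le C_d(S^*/\tau+\tau b^*)$. The choice $\tau=1/(2C_d)$ gives $b^*\le4C_d^2S^*$. Lemma~\ref{lem:holes} now gives $\vartheta^*\le CS^*$, and Lemma~\ref{lem:measure} gives $a^*\le CS^*$.

The last statement follows from the metric Reifenberg theorem~\cite[Theorem A.1.1]{CC}. It provides $\delta'(d)>0$ with the following property. Suppose that, in a complete metric space, every ball with center near $x_0$ and small radius $\rho$ is within Gromov--Hausdorff distance $\delta'\rho$ of a Euclidean $d$-ball of radius $\rho$. Then a neighborhood of $x_0$ is homeomorphic to an open subset of $\R^d$. We apply this to $\Omega$ with the Euclidean distance, where the Gromov--Hausdorff distance is at most $2\rho\,\vartheta(y,\rho)$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:reg} and~\ref{thm:mixed}}

From here on, constants may depend on $\mu$.

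\subsection{Proof of Theorem~\ref{thm:reg}}
The case $d=0$ concerns isolated points and is immediate from Theorem~\ref{thm:main}. Let $d\ge1$.

\emph{Sufficiency for $\gamma<1$.} Since $S^*(x_0)=0$, Lemma~\ref{lem:decay} applies near $(x_0,0)$ as above. Fix $\tau$ with $C_d\tau\le\tau^\gamma/2$. Then $\beta(r)=r^{-\gamma}b(x,r)$ satisfies $\beta(\tau r)\le C+\beta(r)/2$, uniformly in $x$. So $\beta$ is bounded. By Lemmas~\ref{lem:holes} and~\ref{lem:measure},
\[
 b(x,r)+\vartheta(x,r)+a(x,r)\le Cr^\gamma\quad\text{near }(x_0,0).
\]
Lemma~\ref{lem:tilt} shows that $W(x,r)$ converges, with error $O(r^\gamma)$, to a subspace $T_x$. It also compares $W(y,r)$ with $W(x,3r)$ when $r=|x-y|$. Hence, for $x,y\in\Omega$ near $x_0$,
\begin{equation}\label{eq:whitney}
 \angle(T_x,T_y)\le C|x-y|^\gamma,\qquad\dist(y-x,T_x)\le C|x-y|^{1+\gamma}.
\end{equation}
The projection onto $T_{x_0}$ is therefore bi-Lipschitz on a relatively open neighborhood of $x_0$ in $\Omega$. Its image is open, by Theorem~\ref{thm:main} and invariance of domain. So $\Omega$ is locally a graph, and the graph is $C^{1,\gamma}$ by \eqref{eq:whitney}.

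Put $\kappa_d=\int_{\R^d}(1-|w|)_+\dd w$ and $p_r(x)=F(x,r)/(\kappa_dr^{d+1})$. Let $y\in\Omega\cap B_{r/2}(x)$. The point $\tilde y=(y-x)/r$ is within $2b(x,r)$ of the plane $V$ in Lemma~\ref{lem:measure}. Testing with $(\frac12-|\cdot-\tilde y|)_+$ gives
\[
 p_{r/2}(y)=p_r(x)\big(1+O(r^\gamma)\big).
\]
With $y=x$, this shows that $\log p_{2^{-i}}$ converges uniformly, with error $O(2^{-i\gamma})$, to a function $\log p$. With $r$ dyadic and comparable to $|x-y|$, it shows that $\log p\in C^{0,\gamma}$. Finally, let $\zeta$ be continuous and supported near $x_0$. Since $\Omega$ is $C^1$ there, Fubini's theorem gives $\int_\Omega\zeta p_r\dd\HH^d\to\int\zeta\dd\mu$. Thus $\mu=p\,\HH^d|_\Omega$ near $x_0$.

\emph{Necessity for $\gamma<1$.} Near a $\gamma$-regular point, $\dim_\mu=d$. Let $x\in\Omega$ be near $x_0$. Write $\Omega$ locally as the graph of a map $g$ over a ball $\{|w|<\rho_0\}$ in the tangent plane at $x$, and let $q(w)$ be the density of $\mu$ in these coordinates. Uniformly in $x$, we have $|g(w)|\le C|w|^{1+\gamma}$ and $q(w)=q(0)(1+O(|w|^\gamma))$. Hence $a(x,r)\le Cr^\gamma$, and Lemma~\ref{lem:upper} applies.

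\emph{Sufficiency for $\gamma=1$.} We already know that $x_0$ is $\gamma$-regular for all $\gamma<1$. In particular $(\pi r^2)^{-d/2}u(\cdot,r)\to p$ uniformly on $\Omega$ near $x_0$. On $\Omega$ we have $|\nabla\log u(\cdot,r)|=2S/r\le C$. Integrating along curves in the graph and letting $r\to0$ shows that $\log p$ is Lipschitz.

For a $C^1$ field $X$ supported near $x_0$, the symmetry of the kernel gives
\[
 2\int X(x)\cdot m_r(x)\,u(x,r)\dd\mu(x)=\iint K_{r^2}(x,y)\,(x-y)\cdot(X(x)-X(y))\dd\mu(y)\dd\mu(x).
\]
Divide by $r^{d+2}$ and let $r\to0$. The right side tends to $\frac12\pi^{d/2}\int_\Omega p^2\dv_\Omega X\dd\HH^d$. The left side is bounded in absolute value by $C\int_\Omega|X|\dd\HH^d$. The resulting inequality extends to Lipschitz fields on $\Omega$ by mollification in the graph coordinates. Applying it to $X/p^2$ gives \eqref{eq:H}.

\emph{Necessity for $\gamma=1$.} Use $g$ and $q$ as above, with $x=0$. We have $\|\nabla g(w)\|\le C|w|^{1/2}$. The area element is $1+O(\|\nabla g\|^2)$, so $q(w)=q(0)+O(|w|)$. Also $\e^{-|g|^2/r^2}=1+O(|w|^3/r^2)$. The odd term $w$ integrates to zero, and so
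\begin{equation}\label{eq:normal}
 \int K_{r^2}(0,y)\,y\dd\mu(y)=q(0)\int_{|w|<\rho_0}\e^{-|w|^2/r^2}g(w)\dd w+O(r^{d+2}).
\end{equation}
Apply \eqref{eq:H} to $X=\zeta(w)e$, where $e$ is a unit normal vector at $0$. This gives
\[
 \Big|\int\nabla\zeta\cdot\nabla(e\cdot g)\dd w\Big|\le C\int\big(|\zeta|+|\nabla\zeta|\,\|\nabla g\|^3\big)\dd w .
\]
Let $\zeta$ tend to the indicator of $\{|w|\le\rho\}$ through radially decreasing functions. If $\bar g(\rho)$ is the mean of $g$ over $\{|w|=\rho\}$, we obtain $\rho^{d-1}|\bar g'(\rho)|\le C(\rho^d+\rho^{d+1/2})$. Thus $|\bar g(\rho)|\le C\rho^2$, and \eqref{eq:normal} is $O(r^{d+2})$. Since $u(0,r)\ge cr^d$, we get $S\le Cr$. \qed

\subsection{Proof of Theorem~\ref{thm:mixed}}
We use three facts about semialgebraic sets.
\begin{itemize}
\item A semialgebraic set is a finite union of connected $C^1$ manifolds.
\item If it has dimension $d$, its part in $B_R$, $R\ge1$, is covered by $O(R^d)$ unit balls centered on the set~\cite[Chapter 5]{YC}.
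\item A Hausdorff limit of members of a bounded semialgebraic family of compact sets is semialgebraic~\cite{LS}.
\end{itemize}
Let $Z$ be a local Hausdorff limit of rotated copies of $(\Omega-x_j)/r_j$, where $(x_j,r_j)\to(x_0,0)$. Then $Z$ is semialgebraic. In the first case of the theorem this follows from the third fact, after mapping $\R^N$ onto the open unit ball by $y\mapsto y/(1+|y|)$ and taking closures. In the second case $Z$ is a finite union of convex polyhedra. Enlarging the ambient space does not change $S$, $Q$ or $\dim_\mu$, so we may assume $N\ge k$ below.

\emph{Claim.} Let $(x_j,r_j)\to(x_0,0)$ be $(k,\Lambda_j)$-admissible, with $\Lambda_j\to\infty$. Then there are an integer $d$ and a subsequence such that, for each $A$, we have $Q\to d$ uniformly on $(\Omega\cap B_{r_j}(x_j))\times[r_j,Ar_j]$.

Normalize at $(x_j,r_j)$ and apply Lemma~\ref{lem:limit}. We may assume that the supports converge to a set $Z\subset\R^k$, which contains $0$ and $\supp\nu$. Let $d=\dim Z$. The gradient of $u^\nu(\cdot,1)$ vanishes on $Z$, so by the first fact this function takes finitely many values on $Z$. Thus $\nu(B_1(z))\le C$ for $z\in Z$. The second fact gives $u^\nu(0,\rho)\le C\rho^d$ for $\rho\ge1$.

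It follows that $\rho^{-d-7/8}u^\nu(0,\rho)$ attains its maximum on every interval $[\ell,\infty)$. Apply Lemma~\ref{lem:plane} at the maximum points and let $\ell\to\infty$. Since $m^\nu_\rho=0$ on $Z$, we find that $Z$ lies in a $d$-dimensional subspace $V$. As $\dim Z=d$, the set $Z$ has interior points in $V$, and by analyticity $u^\nu(\cdot,1)$ is constant on $V$. So $\nu$ is a multiple of $\lambda_V$, and $Q^\nu=d$ on $Z$. The claim follows from Lemma~\ref{lem:limit}(2).

Now fix an integer $k\ge\dim_\mu(x_0)$. By Lemma~\ref{lem:dim}(1) and $S^*(x_0)=0$, there are $r_j\to0$ and $\Lambda_j\to\infty$ such that $(x_0,r_j)$ is $(k,\Lambda_j)$-admissible. Along a subsequence, the claim gives $d$ and $A_j\to\infty$ with
\begin{equation}\label{eq:Qd}
 |Q(y,\rho)-d|<\tfrac14\qquad\text{for }y\in\Omega\cap B_{r_j}(x_0)
\end{equation}
whenever $r_j\le\rho\le A_jr_j$.

Suppose that for every $j$ the inequality fails at some $y_j$ and some $\rho<r_j$. Let $\rho_j$ be the largest such $\rho$ for $y_j$. Then $|Q(y_j,\rho_j)-d|=\frac14$, and $(y_j,\rho_j)$ is $(d,\Lambda_j')$-admissible for some $\Lambda_j'\to\infty$. By the claim, a subsequence of $Q(y_j,\rho_j)$ tends to an integer, which is impossible.

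Hence, for some $j$, \eqref{eq:Qd} holds for all $\rho\le r_j$. By Lemma~\ref{lem:dim}(2), $x_0$ is a $d$-point. The remaining statements follow from Theorems~\ref{thm:main} and~\ref{thm:reg}. \qed

\section{Proof of Theorem~\ref{thm:test}}

We use Bernstein's inequality in Hilbert space, which follows from~\cite[Theorem 3.4]{Pin}. If $\zeta_1,\dots,\zeta_m$ are i.i.d.\ and centered, with $|\zeta_j|\le2$ and $\E|\zeta_j|^2\le D$, then
\begin{equation}\label{eq:bern}
 \mathbb P\Big(\Big|\frac1m\sum_j\zeta_j\Big|>s\Big)\le2\exp\Big(-\frac{ms^2}{2D+4s/3}\Big).
\end{equation}
Condition on $X_i=x$, and let $D=D_t(x)$. The vectors $\xi_j=K_t(x,X_j)\,(1,(x-X_j)/\sqrt t)$, $j\ne i$, satisfy $|\xi_j|^2\le K_t(x,X_j)\le1$. Their average is $(\widehat D_{i,t},\widehat L_{i,t})$. Their mean is $(D,L)$, where $|L|=S_t(x)D$.

Let $e_{i,t}$ be the distance between the average and the mean. By \eqref{eq:bern} and a union bound over the $n^2$ pairs $(i,t)$, with probability at least $1-\alpha$,
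\begin{equation}\label{eq:good}
 e_{i,t}\le\sqrt{2\eta D_t(X_i)}+\tfrac43\eta\qquad\text{for all }i\text{ and all }t\in\mathcal T_n .
\end{equation}

(1) On this event $D\le\widehat D_{i,t}+\sqrt{2\eta D}+\frac43\eta$, so $\sqrt D\le\widehat D_{i,t}^{1/2}+\sqrt{2\eta}+\sqrt{4\eta/3}$. Inserting this in \eqref{eq:good} gives $e_{i,t}\le E_{i,t}$. Under $H_0$, for $X_i\in U$,
\[
 |\widehat L_{i,t}|\le\omega(t)D+E_{i,t}\le\omega(t)\widehat D_{i,t}+(1+\omega(t))E_{i,t}.
\]

(2) Suppose that \eqref{eq:good} holds and that $X_i\in\mathcal A$. Then $\eta\le s^2D/100$, which gives $e_{i,t}\le0.16\,sD$ and $E_{i,t}\le0.21\,sD$. Hence $|\widehat L_{i,t}|-\omega(t)\widehat D_{i,t}\ge sD-2e_{i,t}>2E_{i,t}$, and the test rejects.

(3) By continuity there are $s>0$, an open set $U'\subset U$ with $\mu(U')>0$, and an open interval $I\subset(0,t_0)$ such that $(S_t-\omega(t))D_t\ge s$ on $U'$ for $t\in I$. For large $n$ choose $t\in I\cap\mathcal T_n$. Outside an event of probability $(1-\mu(U'))^n+2n\e^{-c'n}$, some $X_i$ lies in $U'$ and $(1+\omega(t))e_{i,t}\le s/2$, by \eqref{eq:bern}. Since $E_{i,t}\le\sqrt{2\eta}+5\eta\to0$, the test then rejects for large $n$. \qed

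\section{Proof of Proposition~\ref{prop:example}}

Let $\kappa=(1-\gamma)/5$, $x_n=n^{-\kappa/3}$ and $w_n=x_n-x_{n+1}\asymp x_n^{1+3/\kappa}$. Put
\[
 \mu=\sum_{n\ge1}w_n(\delta_{x_n}+\delta_{-x_n}).
\]
Then $\mu(B_{x_n})=2x_n$, so $\dim_\mu(0)=1$. Let $r$ be small. By symmetry it suffices to consider $x\in\Omega$ with $x\ge0$.

Suppose that $x\le r^\kappa$. The measure $\mu$ is the image of Lebesgue measure on $[-1,1]$ under the odd map that sends $(x_{n+1},x_n]$ to $x_n$. This map moves points with $|y|\le2r^\kappa$ by at most $Cr^3$. All other points, and their images, are at distance at least $r^\kappa$ from $x$, and contribute less than any power of $r$. Comparing with Lebesgue measure on $\R$ gives $u(x,r)=\sqrt\pi\,r+O(r^2)$ and $u(x,r)m_r(x)=O(r^3)$. Hence $S(x,r)=O(r)$.

Suppose that $x=x_n>r^\kappa$. Pair the atoms $x_{n+j}$ and $x_{n-j}$ for $1\le j\le nr^{1-\kappa}/x$, and note that $j/n\le r^{1-2\kappa}$. The unpaired atoms other than $x$ are at distance at least $cr^{1-\kappa}$ from $x$. Since $u(x,r)\ge w_n\ge cr^4$, they contribute to $S$ less than any power of $r$.

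Within a pair, the two distances to $x$ are $O(r^{1-\kappa})$. The ratio of the distances and the ratio of the weights are both $1+O(r^{1-2\kappa})$. The ratio of the kernel values is therefore $1+O(r^{1-4\kappa})$. The two atoms lie on opposite sides of $x$, so the pair contributes to $u\,m_r$ at most $Cr^{1-\kappa}r^{1-4\kappa}$ times its contribution to $u$. Summing over the pairs gives $S(x,r)\le Cr^{1-5\kappa}=Cr^\gamma$. \qed

\end{document}
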